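# Coordinating privately informed users via predictive assistants that see only head counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-fulfilling congestion forecast selects a Bayesian Nash equilibrium (BNE), provided users have no private information about one another (Geiger et al., 2019). We remove this proviso. Users hold arbitrarily correlated signals with finitely many values. Each best-responds to a forecast that her device draws from a published table according to her signal. The assistant knows neither the prior nor the costs. It sees only how many users chose each slot, and it may occasionally show false forecasts as experiments.

We prove that accurately predicting the head counts under these experiments forces approximate equilibrium in two settings. In finite games where the signal determines the costs, with hidden Markov dynamics, this gives an average equilibrium gap of $O((\log T/T)^{1/3})$ over $T$ days. The exponent is optimal. In congestion games with i.i.d. days and hidden preferences that are independent given the signals, polynomially many days suffice. For Lipschitz costs this number does not depend on the number of users. If users share their congestion cost functions, the running time is polynomial too.

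## 1 INTRODUCTION

Forecasts for cafeterias, pools and trains change the crowds they predict. Geiger et al. (2019) turned this feedback into a coordination method. An assistant announces a forecast, users choose their best slots, and a forecast that comes true has selected a BNE.

Their theorem assumes *assistant-separability*: given the public information, a user's private signal says nothing about what the others do. This excludes the inference that usually motivates a Bayesian game. A student leaving a full lecture hall knows more about the coming lunch queue than the assistant does.

The natural repair is to publish one forecast per signal and let each user look up her own. But the assistant must then learn the distribution of the crowd conditional on a variable that it never observes. Passive data cannot determine this. We show that the assistant's influence on the crowd can.

**Main goals and contributions:** We ask (1) when accurate prediction of head counts implies equilibrium under correlated private information, and (2) how fast an assistant can get there. Throughout, signals have finitely many values and users best-respond to what they are shown, including experimental forecasts. There are two settings. In the *small-scale* one, costs are arbitrary but determined by the signal. In the *large-scale* one, a slot's cost is nondecreasing in its load, and users draw hidden cost functions independently given their signals.

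- In both settings, the equilibrium gap is controlled by the error in predicting head counts under random probes (Theorem 1). If the restrictions of both settings are dropped, no assistant can succeed (Proposition 1).
- In the small-scale setting with finite hidden Markov dynamics, the average gap is $O((\log T/T)^{1/3})$ (Theorem 2). This covers the finite dynamic setting of Geiger et al. without separability. No assistant beats $T^{-1/3}$ (Theorem 3).
- In the large-scale setting with i.i.d. days, polynomially many days suffice. For Lipschitz costs the number is independent of the crowd size (Theorem 4).

These results count days and do not bound computation. Proposition 2 gives polynomial running time when users share their congestion costs, up to personal constants for each slot.

**Closest related research overview:** Geiger et al. give two algorithms. Expodamp is analyzed for a linear aggregate response. Partpred assumes separability, a strict BNE, i.i.d. days, individually observed actions and a given list of all attainable outcome distributions. It comes without a rate.

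Public calibrated forecasts lead to Nash play in games without private signals (Kakade and Foster, 2008). Guarantees for performative calibration and stability (Perdomo, 2025; Farina and Perdomo, 2026) let the learner see the features on which it conditions. Alanqary et al. (2026) learn correlated equilibria of unknown normal-form games from individual deviations. Yorulmaz and Başar (2026) use payments to steer learners to extensive-form correlated equilibria. No-regret learning in Bayesian games uses the players' payoff feedback and reaches coarse correlated equilibria (Hartline et al., 2015). We know of no earlier guarantee of reaching a BNE through forecasts when correlated signals, costs and the prior are all hidden from the learner.

## 2 PRELIMINARIES AND SETTING

**Notation:** Write $[K]=\{1,\dots,K\}$, $|y|=\sum_k y_k$ and $z^y=\prod_k z_k^{y_k}$. A signed measure $D$ on count vectors has generating function $D[z]=\sum_yD(y)z^y$. On $\{0,\dots,n-1\}$ we use the Kolmogorov norm $\|D\|_*=\max_y|D(\{0,\dots,y\})|$.

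### 2.1 General setting and assistant-based system

**Setting 1 (General one-stage setting).** There are $K\ge2$ slots, $M$ signal values and at most $n\ge2$ users. These three numbers are known.

- The *crowd* $N=(N_1,\dots,N_M)$ counts the users with each signal. Its law $\mu$ is arbitrary, subject to $|N|\le n$.
- A *preference* consists of a cost function $c:[K]\times\mathcal Y\to[0,1]$ and a priority order for breaking ties. Here $\mathcal Y=\{y\in\mathbb N_0^K:|y|\le n-1\}$ lists the possible slot counts of the *other* users.
- Given $N$, users draw preferences independently. Those with signal $w$ draw from a distribution $\rho_w$.

We call $P=(\mu,\rho)$ a *population*.

**Definition 1 (Assistant-based system).** A *forecast* $a$ is a distribution on $\mathcal Y$, and $c(k,a)$ is the expected cost of slot $k$ under it. The assistant publishes a *table* $A=(A_w)_{w\in[M]}$, where each row is a finitely supported lottery over forecasts. A user with signal $w$ independently draws $a\sim A_w$ and chooses a slot $B$ minimizing $c(\cdot,a)$. The assistant observes only the vector $Y$ of head counts.

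### 2.2 Game-theoretic benchmark and objective

Fix $P$ and $A$. Let $q_w$ be the distribution of the slot chosen by a user with signal $w$, and put $\lambda_w=\mathbb E N_w/n$. Then

$$\mathbb E\,z^Y=\mathbb E\prod_v(q_v\cdot z)^{N_v}.\tag{1}$$

The correct belief $\pi_w$ of such a user about the others' counts is given by

$$n\lambda_w\,\pi_w[z]=\mathbb E\Big[N_w\prod_v(q_v\cdot z)^{N_v-\mathbf 1\{v=w\}}\Big].\tag{2}$$

This is Bayes' rule under population uncertainty (Myerson, 1998). If $\lambda_w=0$, choose $\pi_w$ arbitrarily. Our objective is the *equilibrium gap*

$$\operatorname{Gap}_P(A)=\sum_w\lambda_w\,\mathbb E\Big[c(B,\pi_w)-\min_kc(k,\pi_w)\ \Big|\ \text{signal }w\Big]\in[0,1].$$

It is zero exactly when the induced behavior is a, possibly mixed, BNE of the game with common prior $P$.

### 2.3 The two subsettings

**Setting 2 (Small-scale setting).** Every $\rho_w$ is a point mass. The costs are otherwise arbitrary.

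This includes every finite Bayesian game in which a player's cost depends on her signal and the action profile. Use pairs (player, signal) as signals and pairs (player, action) as slots. Rescale a player's costs to $[0,1/2]$, and give her cost $1$ in other players' slots. Extend costs to all of $\mathcal Y$ by reading each invalid count vector as a fixed valid profile. Then $Y$ is the action profile.

**Setting 3 (Large-scale setting).** Every cost function has the form $c(k,y)=c_k(y_k)$ with $c_k$ nondecreasing. The distributions $\rho_w$ are otherwise arbitrary. A forecast now consists of one distribution $a_k$ on $\{0,\dots,n-1\}$ per slot. These need not be the marginals of a feasible joint distribution. We write $\pi_{wk}$ for the marginals of $\pi_w$.

## 3 WHAT HEAD COUNTS REVEAL ABOUT EQUILIBRIUM – ANALYSIS

**Goal 1.** Find a prediction task, concerning head counts only, whose solution implies equilibrium.

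### 3.1 Why ordinary accuracy is insufficient

**Example 1 (Perfect predictions without equilibrium).** Let $n=K=M=2$. All users have $c(1,y)=y_1$ and $c(2,y)=1/4$, and break ties toward slot 1. For $|\theta|\le1/6$, the population $P_\theta$ has the following crowd law.

| Crowd | $(1,0)$ | $(0,1)$ | $(2,0)$ | $(0,2)$ |
|---|---|---|---|---|
| Probability | $1/3+\theta$ | $1/3-\theta$ | $1/6$ | $1/6$ |

It belongs to both subsettings. Let $x_w$ be the probability that a user with signal $w$ chooses slot 1. By (2),

$$\lambda_w\big(c(1,\pi_w)-c(2,\pi_w)\big)=\frac{x_w-x_w^\theta}{6},\qquad x_1^\theta=\frac12+\frac{3\theta}4,\quad x_2^\theta=\frac12-\frac{3\theta}4.\tag{3}$$

The unique equilibrium is $x^\theta$. For $\theta\neq0$, it therefore requires different rows for the two signals.

Now take a table with $x_1=x_2=1/2$. The law of $Y$ is then the same for every $\theta$. An assistant that believes $\theta=0$ predicts this law perfectly forever, while the true gap is $|\theta|/8$.

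### 3.2 Identification step

A *probe* $(w,b,\delta)$ changes row $w$ so that it shows the forecast $b$ with probability $\delta$. Let $q_w^b$ be the choice distribution of that group under $b$.

**Lemma 1 (Beliefs as Derivatives).** Under the probe $(w,b,\delta)$ of a table $A$,

$$\frac{\partial}{\partial\delta}\,\mathbb E\,z^Y\Big|_{\delta=0}=n\lambda_w\,\big((q_w^b-q_w)\cdot z\big)\,\pi_w[z],$$

where $\pi_w$ is the correct belief under the unprobed table.

*Proof.* In (1), replace $q_w$ by $q_w+\delta(q_w^b-q_w)$. Differentiate and use (2). ∎

This is a form of the Margulis–Russo formula (Russo, 1981). It exposes the hidden belief, but leaves two difficulties. The factor $q_w^b-q_w$ is unknown and may be arbitrarily small. Also, recovering a derivative from sampled data could become unstable as $n$ grows.

### 3.3 Characterization step

We use the following *test forecasts*. In Setting 2 they are the point masses on $\mathcal Y$. In Setting 3 there are two for each slot $k$:

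- $b^{k,+}$ announces load $0$ in slot $k$ and load $n-1$ in every other slot.
- $b^{k,-}$ announces load $n-1$ in slot $k$ and load $0$ in every other slot.

A *random probe* draws a signal and a test forecast uniformly. It independently draws $\delta\in[0,1]$ with density

$$\nu(\delta)=\min\{2n,1/\delta\}/\Lambda,\qquad\Lambda=1+\ln(2n).$$

A *model* $Q$ is a finite mixture of populations from the subsetting under consideration. Its *probed prediction loss* at a table $A$ is

$$L(P,Q;A)=\mathbb E_{\text{random probe}}\,d^2,$$

where $d$ compares the outcomes under $P$ and $Q$ for the probed table. In Setting 2, $d$ is the $\ell_1$ distance between the two laws of $Y$. In Setting 3, for a test of slot $k$,

$$d^2=\sum_{z:\,z^n=-1}p_z\,\big|\mathbb E_Pz^{Y_k}-\mathbb E_Qz^{Y_k}\big|^2,\tag{4}$$

with weights $p_z\propto1/|z-1|$ that sum to one. In both cases $d$ is at most the $\ell_1$ distance between the laws of $Y$.

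Fix an integer $T\ge2$. A *grid forecast* has all cumulative probabilities in $\frac1T\mathbb Z$. In Setting 2 this refers to a fixed ordering of $\mathcal Y$. Test forecasts are grid forecasts.

**Theorem 1 (Probed Accuracy Implies Equilibrium).** In Setting 2 or Setting 3, for every model $Q$ there is a table $A(Q)$ of grid forecasts such that, for every population $P$ of that setting,

$$\operatorname{Gap}_P(A(Q))\le\beta\Big(\sqrt{L(P,Q;A(Q))}+\frac1T\Big).$$

In Setting 2, $\beta\ge1$ depends only on $n,K,M$. In Setting 3, $\beta=C\,MK\ln^{9/2}(nT)$ with an absolute constant $C\ge1$.

**Proof idea and interpretation:** The proof is in Appendix A. In Setting 3, call a user a *swing user* for slot $k$ if forecasts can move her both into and out of it. Comparing the two probes of that slot reveals her group's belief, multiplied by the mass of swing users. The table is a fixed point that announces what the model says swing users will encounter.

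If there are few swing users, the belief is hard to learn. But only swing users can be misled by a forecast, so the same small factor multiplies the gap. No lower bound on responsiveness is needed. For stability in $n$, we recover each Fourier coefficient from probes whose size is matched to its frequency.

The two subsettings prevent responses from cancelling in the aggregate. Some such restriction is necessary.

**Proposition 1 (Impossibility with Cancelling Responses).** In Setting 1 there are two populations with $n=K=M=2$ such that, over any number of i.i.d. days, every assistant has expected average gap at least $1/48$ on one of them.

## 4 SETTING FOR THE ALGORITHM PART – HIDDEN DYNAMICS

The facility opens on $T\ge2$ days, with $T$ known. An *environment* consists of fixed preference distributions $\rho$ and the law of a process $(V^t,N^t)_{t\le T}$. Here $V^t$ is a public signal with a known finite range. Forecasts affect the users' choices but not this process. Preferences are drawn afresh each day.

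On day $t$ the assistant sees $V^t$, publishes $A^t$, and then sees $Y^t$. The *public history* before publication contains $V^{1:t}$, $Y^{1:t-1}$ and the assistant's earlier tables and random choices. Let $P^t$ be the population whose crowd law is the conditional law of $N^t$ given this history. Thus the benchmark user knows the environment, the public history, and her current signal and preference. We measure

$$\bar G_T=\frac1T\sum_{t=1}^T\mathbb E\operatorname{Gap}_{P^t}(A^t).$$

This average includes the days on which the assistant experiments.

The environment is *hidden Markov with $S$ states* if $(V^t,N^t)$ is a function of a time-homogeneous Markov chain on $[S]$. Random emissions are covered by enlarging $S$, and no mixing is assumed. It is *i.i.d.* if $V^t$ is constant and the crowds are i.i.d.

## 5 ASSISTANT ALGORITHMS AND THEIR GUARANTEES

**Goal 2.** Make $\bar G_T$ small, and determine how small it can be.

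**Algorithm 1 (Probecast).** The inputs are a rate $\gamma\in(0,1]$ and a rule for learning models. On each day $t$:

1. Form a model $Q^t$ from the public history.
2. With probability $1-\gamma$, publish $A(Q^t)$. Otherwise publish a random probe of it.
3. Observe $Y^t$.

The learning rules, the choices of $\gamma$ and all proofs are in Appendix B.

### 5.1 Probecast for the small-scale setting

**Theorem 2 (Convergence in Finite Bayesian Games).** In Setting 2, given $S$, Probecast achieves

$$\bar G_T\le C\,(\ln T/T)^{1/3}$$

in every hidden Markov environment with $S$ states. The constant depends only on $n,K,M,S$ and the size of the range of $V$. The costs and the chain are unknown to the assistant.

**Theorem 3 (Optimality of the Exponent).** For every $T$ and every assistant, one of the two i.i.d. environments $P_{\pm\theta}$ of Example 1, with $\theta=T^{-1/3}/6$, has

$$\bar G_T\ge T^{-1/3}/192.$$

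This holds even if the assistant knows everything except the sign.

The loss comes from hiding the signals. An assistant that saw them in Example 1 could estimate $\theta$ by a sample mean and induce the corresponding $x^\theta$. By (3), its average gap would be $O(T^{-1/2})$.

### 5.2 Probecast for the large-scale setting

**Theorem 4 (Polynomially Many Days in Congestion Games).** Consider Setting 3 and put $\ell=\ln(nT)$. The constants $C$ below are absolute.

**(a)** If the environment belongs to a known finite class $\mathcal H$, with arbitrary dependence over time, Probecast achieves

$$\bar G_T\le C\ell^3\Big(\frac{M^2K^2(1+\ln|\mathcal H|)}T\Big)^{1/3}.$$

**(b)** In every i.i.d. environment, with no knowledge of $\mu$ or $\rho$, Probecast achieves

$$\bar G_T\le C\ell^4\Big(\frac{M^5K^6n^3}T\Big)^{1/5}.$$

**(c)** In case (b), suppose all costs satisfy $|c_k(y)-c_k(y')|\le\Gamma|y-y'|/(n-1)$ for a known $\Gamma\ge1$. For $\varepsilon\in(0,1)$, Probecast on subsampled counts achieves $\bar G_T\le\varepsilon$ with

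$$T=\tilde O(M^5K^6\Gamma^6\varepsilon^{-11}).$$

The hidden factors are polylogarithmic in $MK\Gamma/\varepsilon$ and do not depend on $n$.

Theorem 3 shows that the exponent of $T$ in (a) is optimal. We do not claim this for (b) or (c).

### 5.3 Probedamp for shared congestion costs

Probecast solves a fixed point problem and may keep exponentially many candidates. In classical congestion games, a damped update in the spirit of Expodamp avoids both.

**Algorithm 2 (Probedamp).** In each phase, probe the current table repeatedly with a small fixed $\delta$. Estimate the swing users' beliefs by finite differences. Then change each row so that it shows the new estimate with probability $\alpha$.

**Proposition 2 (Polynomial Running Time).** Consider an i.i.d. environment in Setting 3 with $c_k(y)=\tau_k+g_k(y)$. The unknown functions $g_k$ are common to all users, and the vector $\tau$ is personal. For $\varepsilon\in(0,1)$, Probedamp achieves $\bar G_T\le\varepsilon$ with both $T$ and the running time polynomial in $n,K,M,1/\varepsilon$.

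## 6 REMARKS AND FURTHER RELATED WORK

**Remarks on the assumptions:** As in Geiger et al., users best-respond myopically. Our assistant has two additional abilities: it publishes a table, and it sometimes shows false forecasts. In Theorems 2 and 4(a,b), the probing rate $\gamma$ is at most the stated bound on the gap. We do not study users who detect probes or manipulate the learning process. Any private information about the other users must be part of the signal, so it counts toward $M$.

**Origins of the tools:** Bergemann and Morris (2013) study the limits of identification when the information structure is unknown. Our swing users play the role of the compliers of Imbens and Angrist (1994). Hoderlein and Mammen (2007) identify conditional averages from derivatives of quantiles, and Wager and Xu (2021) use small randomized interventions in equilibrium systems.

Combining an online estimator with an exploration rule follows Foster et al. (2021). Foster et al. (2023) connect equilibrium learning to partial monitoring, where cumulative regret $T^{2/3}$ is a familiar regime (Bartók et al., 2014). These frameworks need a problem-specific inequality between decision loss and estimation error. Theorem 1 supplies it.

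## 7 CONCLUSIONS

In the two settings studied here, correlated private information does not prevent coordination by forecasts. The response of the head counts to a probe reveals the beliefs of the users whose choices depend on them. For finite games with finite hidden Markov dynamics, this determines the optimal rate up to a logarithmic factor. The best exponents for large congestion games, and the extension from single slots to overlapping routes, remain open.

## APPENDIX

## A Proofs for Section 3

### A.1 Two tools

**Rounding.** Given a forecast, draw $\xi$ uniformly from $[0,1)$ and replace each cumulative probability $x$ by $\lfloor Tx+\xi\rfloor/T$. The result is a grid forecast, and each cumulative probability moves by less than $1/T$.

Two values $x,x'$ round differently with probability at most $T|x-x'|$. So the lottery depends continuously on the forecast. For forecasts $a=(a_w)_w$, let $\langle a\rangle$ be the table of their roundings. In any population, the vectors $q_w$ under $\langle a\rangle$ are continuous in $a$. By (2), so are the measures $\lambda_w\pi_w$.

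**A Markov-type inequality.** Every complex polynomial $p$ of degree less than $r$ satisfies

$$|p'(0)|\le r^3\|p\|_{L^2[0,1]}.\tag{5}$$

Indeed, the $i$-th orthonormal Legendre polynomial on $[0,1]$ has a derivative of modulus $\sqrt{2i+1}\,i(i+1)$ at zero. Expand $p$ in this basis and apply Cauchy–Schwarz, using $\sum_{i<r}(2i+1)i^2(i+1)^2\le r^6$.

### A.2 Theorem 1 in Setting 3

**Step 1: construction of the table.** Costs are nondecreasing and priorities are fixed. So a user who chooses $k$ under some forecast also chooses it under $b^{k,+}$. A user who chooses $k$ under $b^{k,-}$ chooses it under every forecast. The fraction of swing users for $k$ in group $w$ is therefore

$$s_{wk}=q_w^{b^{k,+}}(k)-q_w^{b^{k,-}}(k).$$

For a given table, define the nonnegative measure

$$D^P_{wk}=\lambda_ws_{wk}\pi_{wk}.$$

Let $D^Q_{wk}$ be its average over the populations in $Q$. The total masses $m^P_{wk}$ and $m^Q_{wk}$ do not depend on the table.

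Map $a$ to the forecasts with components $D^Q_{wk}(\langle a\rangle)/m^Q_{wk}$. Where $m^Q_{wk}=0$, use the point mass at zero. This is a continuous self-map of a product of simplices. By Brouwer's theorem it has a fixed point. Take the lexicographically first one, $a$, and set $A(Q)=\langle a\rangle$.

All quantities below refer to this table. Put $\Delta_{wk}=\|D^P_{wk}-D^Q_{wk}\|_*$. Since $m^Q_{wk}a_{wk}=D^Q_{wk}$,

$$m^P_{wk}\|a_{wk}-\pi_{wk}\|_*\le|m^P_{wk}-m^Q_{wk}|+\Delta_{wk}\le2\Delta_{wk}.\tag{6}$$

**Step 2: only swing users contribute to the gap.** For a nondecreasing $c_k$ with values in $[0,1]$, summation by parts shows that its expectations under two distributions differ by at most their Kolmogorov distance.

Suppose a user chooses $k$ under her rounded forecast but would choose $l\ne k$ under $\pi_w$. She is then a swing user for both slots. Her regret is at most

$$\|a_{wk}-\pi_{wk}\|_*+\|a_{wl}-\pi_{wl}\|_*+2/T.$$

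All other users have zero regret. Averaging and applying (6) gives

$$\operatorname{Gap}_P(A(Q))\le\sum_{w,k}m^P_{wk}\|a_{wk}-\pi_{wk}\|_*+\frac2T\le2\sum_{w,k}\Delta_{wk}+\frac2T.\tag{7}$$

**Step 3: recovery of one Fourier coefficient.** Fix $w,k$ and write $E=D^P_{wk}-D^Q_{wk}$. The roots of $z^n=-1$ are $e^{\mathrm i\pi j/n}$ with $j$ odd and $-n<j\le n$. The numbers $\kappa_z=n|z-1|$ satisfy $2|j|\le\kappa_z\le2n$. Hence

$$2\le\kappa_z\le2n,\qquad\sum_z1/\kappa_z\le1+\ln n\le\Lambda.$$

For $\sigma\in\{+,-\}$, let

$$u_{z,\sigma}(\delta)=\mathbb E_Pz^{Y_k}-\mathbb E_Qz^{Y_k}$$

under the probe $(w,b^{k,\sigma},\delta)$. Apply Lemma 1 with all coordinates other than $k$ equal to one, and subtract the two probes:

$$u_{z,+}'(0)-u_{z,-}'(0)=n(z-1)E[z].\tag{8}$$

Given the population and the crowd, the expectation of $z^{Y_k}$ is a product of at most $n$ factors $1+(z-1)q(\delta)$. Each $q(\delta)\in[0,1]$ is affine in $\delta$. Each factor has modulus at most one and a derivative of modulus at most $|z-1|$. Thus $|u_{z,\sigma}^{(r)}|\le2\kappa_z^r$ on $[0,1]$ for every $r$.

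Put $f(x)=u_{z,\sigma}(x/\kappa_z)$ for $x\in[0,1]$, and let $r\ge2$. The Taylor polynomial of $f$ at zero of degree $r-1$ is uniformly within $2/r!$ of $f$. By (5),

$$|f'(0)|\le r^3\big(\|f\|_{L^2[0,1]}+2/r!\big).$$

Since $\nu\ge\kappa_z/\Lambda$ on $[0,1/\kappa_z]$,

$$\|f\|^2_{L^2[0,1]}=\kappa_z\int_0^{1/\kappa_z}|u_{z,\sigma}|^2\,d\delta\le\Lambda\|u_{z,\sigma}\|^2_{L^2(\nu)}.$$

Together with (8), this yields

$$|E[z]|\le r^3\sum_\sigma\Big(\sqrt\Lambda\,\|u_{z,\sigma}\|_{L^2(\nu)}+\frac2{r!}\Big).\tag{9}$$

**Step 4: Fourier inversion.** We have $E(x)=\frac1n\sum_zE[z]z^{-x}$ for $0\le x<n$. Also $|\sum_{x=0}^yz^{-x}|\le2/|z-1|$. Therefore

$$\Delta_{wk}\le\sum_z\frac2{\kappa_z}|E[z]|\le2\Lambda\sum_zp_z|E[z]|.$$

By (4), $L$ is the average of $\sum_zp_z\|u_{z,\sigma}\|_{L^2(\nu)}^2$ over the $2MK$ triples $(w,k,\sigma)$. Insert (9) and use Cauchy–Schwarz:

$$\sum_{w,k}\Delta_{wk}\le4MK\Lambda r^3\big(\sqrt{\Lambda L}+2/r!\big).$$

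Choose $r=O(\ln T)$ with $2/r!\le1/T$, and substitute into (7). ∎

### A.3 Theorem 1 in Setting 2

Constants $C$ in this proof depend only on $n,K,M$.

**Step 1: observable polynomials.** Let $b_w(y)$ be the slot chosen by a user with signal $w$ under the point mass at $y$. For a given table, define

$$D^P_{w,y,y'}[z]=\lambda_w\big(z_{b_w(y)}-z_{b_w(y')}\big)\pi_w[z],$$

and define $D^Q_{w,y,y'}$ by averaging. By Lemma 1, each is $1/n$ times the difference between the derivatives for the two test forecasts $y$ and $y'$.

Let $\Delta$ be the largest $\ell_1$ distance between the coefficients of $D^P_{w,y,y'}$ and $D^Q_{w,y,y'}$. Every outcome probability is a polynomial of degree at most $n$ in $\delta$, and $\nu\ge1/\Lambda$. So (5) gives, for every table,

$$\Delta\le C\sqrt L.\tag{10}$$

For $k\ne l$, put

$$m^P_w(y,y',k,l)=\tfrac12(\partial_k-\partial_l)D^P_{w,y,y'}[1,\dots,1].$$

This number belongs to $\lambda_w\cdot\{0,\pm\frac12,\pm1\}$ and does not depend on the table. For $\lambda_w>0$, it equals $\lambda_w$ exactly when $b_w(y)=k$ and $b_w(y')=l$. Its average $m_w^Q$ is also independent of the table, and $|m^P_w-m^Q_w|\le n\Delta$.

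**Step 2: construction of the table.** For each $w$, fix a tuple $(y,y',k,l)$ maximizing $m_w^Q$. Call the maximum $\hat m_w$. It is nonnegative, since $y=y'$ is allowed.

Multiplication by $z_k-z_l$ is injective from polynomials of degree at most $n-1$ to those of degree at most $n$. Fix a linear left inverse $U_{kl}$.

Map $a$ to the forecasts whose $w$-th component is the Euclidean projection of

$$U_{kl}D^Q_{w,y,y'}(\langle a\rangle)/\hat m_w$$

onto the probability simplex on $\mathcal Y$. If $\hat m_w=0$, use a fixed forecast. The map is continuous. Take a fixed point $a$ as before, and set $A(Q)=\langle a\rangle$.

**Step 3: the gap.** If $b_w$ is constant, the user chooses the same slot under every forecast. This is because the set of forecasts leading to a given slot is convex. In particular she chooses that slot under $\pi_w$, so she has zero regret.

Otherwise $\max m_w^P=\lambda_w$. We claim that

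$$\lambda_w\|a_w-\pi_w\|_1\le C\Delta.$$

This is immediate if $\lambda_w\le4n\Delta$. If $\lambda_w>4n\Delta$, then $|\hat m_w-\lambda_w|\le n\Delta$. The chosen tuple has true value at least $\lambda_w-2n\Delta>\lambda_w/2$, so its true value is $\lambda_w$. It follows that $U_{kl}D^P_{w,y,y'}=\lambda_w\pi_w$. Projection is nonexpansive in the Euclidean norm and fixes $\pi_w$. Hence

$$\|a_w-\pi_w\|_1\le C\,\frac{\Delta+|\hat m_w-\lambda_w|}{\hat m_w}.$$

As $\hat m_w\ge3\lambda_w/4$, the claim follows.

A user's regret is at most the $\ell_1$ error of her forecast. Rounding adds at most $2|\mathcal Y|/T$ to this error. Summing over $w$ and applying (10) completes the proof. ∎

### A.4 Proposition 1

Use the crowds of Example 1 with $\theta=\pm1/6$. Each user independently has one of two equally likely preferences. The first is the cost $c$ of that example, with ties going to slot 1. The second is $1-c$, with ties going to slot 2.

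Under every forecast these preferences lead to opposite slots. So $x_1=x_2=1/2$ for every table, and the law of the whole interaction does not depend on $\theta$.

By (3), the weighted cost difference between the slots has modulus $|\theta|/8$ for each signal. Its sign flips with that of $\theta$. Each forecast therefore makes both preferences choose wrongly in exactly one of the two populations. For every table, the two gaps sum to $|\theta|/4=1/24$. One of the two expected average gaps is thus at least $1/48$. ∎

## B Proofs for Section 5

### B.1 Common ingredients

**Cost of probing.** Let

$$R=\gamma\sum_t\mathbb E\,L(P^t,Q^t;A(Q^t)).$$

This is the expected sum of $d^2$ over the probing days. Bound the gap by one on those days, and use Theorem 1 on the others. Jensen's inequality gives

$$\bar G_T\le\gamma+\beta\sqrt{R/(\gamma T)}+\beta/T.\tag{11}$$

Whenever a formula for $\gamma$ below exceeds one, the claimed bound is trivial.

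**Counting behaviors.** A preference's *pattern* is its map from grid forecasts to slots. Probecast shows only grid forecasts, so preferences with the same pattern generate the same observations.

A family of $j$ linear forms on $\mathbb R^e$ has at most $(2j+1)^e$ sign vectors. This follows by induction from the hyperplane recursion $f(j,e)\le f(j-1,e)+2f(j-1,e-1)$. A pattern is determined by the priority order and the signs of all pairwise cost differences. With $m$ grid forecasts and $e$ cost parameters, the number of patterns is therefore at most

$$K!\,(2mK^2+1)^e.\tag{12}$$

In Setting 2, $m\le(T+1)^{|\mathcal Y|}$ and $e=K|\mathcal Y|$. In Setting 3, $m\le(T+1)^{Kn}$ and $e=Kn$. Fix one admissible representative preference for each pattern that can occur.

**Lemma 2 (Bayesian Learning Rule).** Let $\mathcal H$ be a finite set of environments. Suppose one of them has the true pattern distributions and gives every path $(V^t,N^t)_{t\le T}$ at least $\exp(-1)$ times its true probability. Then Probecast can achieve

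$$\bar G_T\le3\Big(\frac{2\beta^2(1+\ln|\mathcal H|)}T\Big)^{1/3}.$$

*Proof.* Start with the uniform prior on $\mathcal H$. Let $Q^t$ be the posterior mixture of the candidates' day-$t$ populations.

The assistant's randomization is the same in every environment. So the likelihood ratio between the true interaction and the prior mixture is at most $\exp(1)|\mathcal H|$. Their Kullback–Leibler divergence is at most $1+\ln|\mathcal H|$.

Apply the chain rule and keep only the terms for $Y^t$ on probing days. By Pinsker's inequality, each such term is at least $d^2/2$. Hence $R\le R_0:=2(1+\ln|\mathcal H|)$. With $\gamma=(\beta^2R_0/T)^{1/3}$, each term of (11) is at most $\gamma$. ∎

### B.2 Theorem 2

Replace a probability vector $p$ on $[S]$ by the vector $\tilde p$ with $\tilde p_i\propto\lceil STp_i\rceil$. Then $\tilde p_i\ge p_i/(1+1/T)$. There are at most $(ST+1)^S$ such vectors.

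A candidate environment specifies a rounded initial law, $S$ rounded transition rows, a map from states to pairs $(V,N)$, and one representative preference per signal. By (12), $\ln|\mathcal H|\le C\ln T$.

Rounding the true chain retains at least a fraction $(1+1/T)^{-T}\ge\exp(-1)$ of every path's probability. Lemma 2 applies. ∎

### B.3 Theorem 3

By (3), signal $w$ contributes $x_w(x_w-x^\theta_w)/6$ to the gap if $x_w\ge x_w^\theta$. Otherwise it contributes $(1-x_w)(x^\theta_w-x_w)/6$. Since $x_w^\theta\in[3/8,5/8]$,

$$\operatorname{Gap}_{P_\theta}(A)\ge\frac1{16}\sum_w|x_w-x_w^\theta|.$$

The same holds for $-\theta$. Put $u=|x_1-x_2|$. For $\theta>0$, every table then satisfies

$$\operatorname{Gap}_{P_\theta}(A)+\operatorname{Gap}_{P_{-\theta}}(A)\ge\frac{3\theta}{16},\qquad u\le\frac{3\theta}2+16\operatorname{Gap}_{P_\theta}(A).\tag{13}$$

Only two outcome probabilities depend on $\theta$:

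$$\Pr(Y=(1,0))=\frac{x_1+x_2}3+\theta(x_1-x_2),$$

$$\Pr(Y=(0,1))=\frac{2-x_1-x_2}3-\theta(x_1-x_2).$$

Both are at least $u/6$ under either sign. Each changes by $2\theta u$ when the sign flips. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, one day contributes at most $48\theta^2u$.

Suppose $\bar G_T<\theta/32$ in both environments. By the chain rule and (13), the divergence between the two interactions is at most

$$48\theta^2T\Big(\frac{3\theta}2+\frac\theta2\Big)=96\theta^3T=\frac49.$$

By Pinsker's inequality, their total variation distance is below $1/2$. Average the first inequality of (13) over the days, and integrate it against the minimum of the two laws. The two values of $\bar G_T$ then sum to more than $3\theta/32$, a contradiction. So one of them is at least $\theta/32=T^{-1/3}/192$. ∎

### B.4 Theorem 4

**Part (a)** is Lemma 2 with $\beta=CMK\ell^{9/2}$.

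**Part (b), the learning rule.** A candidate consists of a list of $J$ crowds and, for each signal, a list of $J$ representative preferences. It stands for the population that draws uniformly from these lists. There are at most $(n+1)^M$ crowds. By (12), the set $\mathcal H$ of candidates satisfies

$$\ln|\mathcal H|\le JH,\qquad H=CMK^2n^2\ln T.$$

Let $\psi(y)=(\sqrt{p_z}\,z^y)_z$, a unit vector in $\mathbb C^n$. On a day that tests slot $k$, write $\phi_h=\mathbb E_h\psi(Y_k)$ for the prediction of candidate $h$. Define $\phi_P$ and $\phi_{Q^t}$ likewise. Then $d=\|\phi_P-\phi_{Q^t}\|$.

Start with equal weights, and let $Q^t$ be the weighted mixture of candidates. After each probing day, multiply the weight of $h$ by

$$\exp\big(-\|\phi_h-\psi(Y_k)\|^2/8\big).$$

The function $x\mapsto\exp(-\|x\|^2/8)$ is concave on $\|x\|\le2$. So the total weight is multiplied by at most $\exp(-\|\phi_{Q^t}-\psi(Y_k)\|^2/8)$. Comparing the total weight with that of $h$ gives the standard bound (Cesa-Bianchi and Lugosi, 2006, Chapter 3): for every run and every $h$,

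$$\sum_{\text{probing days}}\|\phi_{Q^t}-\psi(Y_k)\|^2\le\sum_{\text{probing days}}\|\phi_h-\psi(Y_k)\|^2+8JH.\tag{14}$$

**Part (b), a good candidate.** We use Maurey's sampling argument. Independently of the run, draw the lists of $h=(\hat\mu,\hat\rho)$ from the true $\mu$ and $\rho$. Replace the sampled preferences by their representatives.

Fix a table of grid forecasts and a slot $k$. Given $\hat\rho$, the vector $\phi_h$ averages $J$ independent vectors of norm at most one. Thus

$$\mathbb E\|\phi_h-\phi_{(\mu,\hat\rho)}\|^2\le1/J.$$

Let $q$ and $\hat q$ be the probabilities that signal $w$ chooses $k$ under $\rho$ and $\hat\rho$. The latter averages $J$ independent $[0,1]$-valued variables with mean $q$. So its variance is at most $q(1-q)/J$.

Write $\mathrm{Hel}^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2$. The two Bernoulli laws satisfy

$$\mathbb E\,\mathrm{Hel}^2\le\frac{\mathbb E(\hat q-q)^2}{q(1-q)}\le\frac1J.$$

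If $q\in\{0,1\}$, then $\hat q=q$ almost surely and the same bound holds. Squared Hellinger distance is subadditive over independent users, and $\ell_1$ distance is at most $2\,\mathrm{Hel}$. Conditioning on the crowd therefore gives

$$\mathbb E\|\phi_{(\mu,\hat\rho)}-\phi_P\|^2\le4n/J.$$

Altogether, $\mathbb E\|\phi_h-\phi_P\|^2\le10n/J$.

**Part (b), conclusion.** Take expectations in (14). The conditional variances of $\psi(Y_k)$ cancel, leaving

$$R\le8JH+10n\gamma T/J.$$

Choose $\gamma=(\beta^4nH/T)^{1/5}$ and $J=\lceil\sqrt{n\gamma T/H}\rceil$. If $\gamma\le1$, then $\gamma T\ge nH$, so $R\le26\sqrt{n\gamma TH}$. Now (11) gives $\bar G_T\le C\gamma$. Finally, $\beta^4nH\le CM^5K^6n^3\ell^{19}$.

**Part (c).** Put $n'=1+\lceil16\Gamma^2/\varepsilon^2\rceil$. If $n\le n'$, use (b) directly.

Otherwise pad each crowd to size $n$ with dummies that occupy no slot. Select $n'$ of these $n$ members uniformly at random. The selected real users form a smaller crowd, and these crowds are i.i.d. over days. The assistant can simulate their head counts from $Y$ by sampling without replacement.

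For $0\le y<n'$, let $j(y)$ be $y(n-1)/(n'-1)$ rounded to the nearest integer. Run (b) on the smaller crowd, displaying each forecast load $y$ as $j(y)$. This is exactly Setting 3 with capacity $n'$ and costs $c_k(j(y))$. The weights $\lambda_w$ are unchanged.

Condition on the full outcome and on a given user being selected. Her $n'-1$ companions are a uniform sample of the other $n-1$ members. The sampled fraction in slot $k$ has the correct mean, and variance at most $1/(4(n'-1))$. Her expected costs for that slot in the two systems therefore differ by at most

$$\frac\Gamma{2\sqrt{n'-1}}+\frac\Gamma{2(n-1)}\le\frac\varepsilon4.$$

So the two gaps differ by at most $\varepsilon/2$ for every table. Apply (b) with capacity $n'$ and target $\varepsilon/2$. ∎

### B.5 Proposition 2

Set

$$\eta=\frac\varepsilon{9MK},\qquad\delta=\frac\eta{2n^2},\qquad\alpha=\frac\varepsilon{3n},\qquad I=\Big\lceil\frac{9n}{\varepsilon^2}\Big\rceil.$$

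Run $I$ phases of equal length, starting from the table that announces load zero everywhere. Let $A^{(i)}$ be the base table of phase $i$.

**Estimation.** Consider $\Pr(Y_k>y)$ under the probe $(w,b^{k,+},\delta)$, minus the same probability under $(w,b^{k,-},\delta)$. The difference vanishes at $\delta=0$. By Lemma 1, its derivative there is $nD^P_{wk}(y)$. Each of the two probabilities has second derivative at most $n^2$ in modulus.

Dividing by $n\delta$ thus approximates $D^P_{wk}$ within $n^2\delta=\eta/2$ in $\ell_1$. Empirical frequencies from polynomially many days give an estimate with expected $\ell_1$ error at most $\eta$.

Set negative entries to zero and normalize to obtain $a_{wk}$. If no mass remains, use any distribution. The arguments for (6) and (7), without rounding, now apply. Best responses to $a$ have expected weighted regret at most $2MK\eta$ against the correct beliefs under $A^{(i)}$. The table $A^{(i+1)}$ shows $a_w$ with probability $\alpha$ and otherwise draws from $A^{(i)}_w$.

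**Descent.** We use the Frank–Wolfe argument for the expected potential of Rosenthal (1973),

$$\Phi(A)=\frac1n\,\mathbb E\Big[\sum_{\text{users}}\tau_B+\sum_k\sum_{y<Y_k}g_k(y)\Big].$$

The bracket is the sum of the users' costs when they are inserted one at a time, so $\Phi\in[0,1]$. When one user switches slots, the bracket changes by her change in cost.

Along the update, the derivative of $\Phi$ at $\alpha=0$ is the weighted regret of the new choices minus $\operatorname{Gap}_P(A^{(i)})$. The second derivative has modulus at most $2n$. Indeed, there are fewer than $n^2$ ordered pairs of users, and each mixed difference of the bracket is at most two in modulus. Hence

$$\mathbb E\Phi(A^{(i+1)})\le\mathbb E\Phi(A^{(i)})-\alpha\,\mathbb E\operatorname{Gap}_P(A^{(i)})+2\alpha MK\eta+n\alpha^2.$$

A probe changes each user's choice with probability at most $\delta$. It therefore changes the gap by at most $3n\delta\le\eta$. Summing over the phases gives

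$$\bar G_T\le(2MK+1)\eta+n\alpha+\frac1{\alpha I}\le\varepsilon.$$

The algorithm only computes frequencies, normalizes them, and stores at most $I+1$ forecasts per row. Its running time is polynomial. ∎
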